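# Learning to Prune: Simpler Proofs by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Alabi, Kalai, Ligett, Musco, Tzamos, and Vitercik (2019) showed that a sequence of related problems can be solved with few mistakes by searching a learned subset of the search space, with an occasional full search. We give a simpler proof of their mistake bound, including its exact finite-horizon form and time-varying exploration probabilities. The proof splits a single set of rounds with a biased coin, and the same identity yields their tightness theorem in a few lines. We also reprove their lower bound on the tradeoff between accuracy and runtime, in a slightly stronger form. That proof treats randomized algorithms directly and needs no interval decomposition or convexity.

## 1 Introduction

Picture a courier who plans each day's trip using only the roads in a notebook. With probability $p$, she consults the full map instead and copies the best route into the notebook. On a day when the notebook lacks part of the best route, one of two things happens: she makes a mistake, or the notebook grows. The odds are $1-p$ to $p$. Since the notebook can grow only so many times, she makes few mistakes.

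We show that this observation proves the main theorem of Alabi et al. (2019) at full strength. Let $S^*$ be the smallest part of the search space that suffices for all $T$ inputs. The theorem says that if their algorithm explores with probability at least $p$ on each round, then its expected number of mistakes is at most

$$
\frac{|S^*|(1-p)\left(1-(1-p)^T\right)}{p}.
$$

The original proof assigns a counter to each element of $S^*$ and extracts the subsequence of rounds that need that element. It then bounds a product of probabilities along each subsequence, sums a geometric series, and takes a union bound. Our proof (Theorem 3.1) replaces these steps with one identity between two expectations, and never follows an individual element.

That original proof is already elementary, and the savings are larger for the two accompanying optimality results. The tightness theorem was proved by a separate calculation with conditional probabilities and a binomial sum. Here it is the equality case of the same identity (Theorem 3.2).

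The lower bound was proved by normalizing a deterministic algorithm, cutting its uninspected rounds into maximal intervals, and applying convexity twice: once to the interval lengths and once to handle randomization. We instead study one random variable, the time since a random edge was last inspected, and compare it with an independent copy (Theorem 4.1).

### 1.1 Related work

The model, the algorithm, and both hard distributions are due to Alabi et al. (2019). So are the theorems, apart from the small strengthenings in Sections 3.1 and 4. Theirs are the only earlier proofs of the full statements that we know.

Charging mistakes to randomly sampled updates is a standard idea in label-efficient prediction (Helmbold and Panizza, 1997; Cesa-Bianchi and Lugosi, 2006, Chapter 6) and apple tasting (Helmbold, Littlestone, and Long, 2000; see also Raman et al., 2023). We borrow it from that literature. In its usual form, it would give the weaker bound $|S^*|/p$. To obtain the full statement, we count only a rate-$p$ subset of the exploration rounds and keep track of the event that this subset is empty.

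The time since the last inspection is known in networking as the *age of information*. Related lower bounds appear in Mahmoody, Kornaropoulos, and Upfal (2015, Theorem 1) and Kadota et al. (2018, Theorem 6). Both proofs work with the intervals between observations and use the Cauchy–Schwarz inequality. We use instead the folklore fact that a nonnegative integer random variable with no likely value has a large mean; Massey (1994) gives an entropy analogue. None of our proofs invokes an outside result.

## 2 Model

Let $f:X\to Y$ map problem instances to their solutions, and let $\mathcal U$ be a finite search space. Each *pruning* $S\subseteq\mathcal U$ comes with a function $f_S:X\to Y$, which we think of as searching only $S$. In shortest-path routing, for example, $\mathcal U$ is the edge set, $x$ assigns weights to the edges, and $f_S(x)$ is the shortest $s$-$t$ path within $S$, under a fixed tie-breaking order.

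**Assumption 2.1.** For each $x\in X$ there is a set $S^*(x)\subseteq\mathcal U$ such that, for all $S\subseteq \mathcal U$,

$$
f_S(x)=f(x)\iff S^*(x)\subseteq S .
$$

In particular, $f_{\mathcal U}=f$. Given inputs $x_1,\dots,x_T$, the assumption says that a pruning is correct on all of them exactly when it contains every $S^*(x_i)$. The smallest such pruning is therefore $S^*=\bigcup_{i=1}^T S^*(x_i)$.

**Definition 2.2.** A *repeated algorithm* $\mathcal A$ receives $x_1,\dots,x_T$ in order and answers each input before receiving the next. It makes a *mistake* on round $i$ if its answer is not $f(x_i)$. We write $M_T(\mathcal A,x_{1:T})$ for its expected number of mistakes on a fixed input sequence.

## 3 The algorithm

The algorithm $\mathcal A^*$ of Alabi et al. takes exploration probabilities $p_1,\dots,p_T$ as parameters. We generate its coin tosses from independent uniform random variables $u_1,\dots,u_T\in[0,1]$.

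> **Algorithm 1** ($\mathcal A^*$). Start with $\bar S_1=\emptyset$. On round $i=1,\dots,T$:
>
> - If $u_i\le p_i$, *explore*: let $S_i=\mathcal U$ and $\bar S_{i+1}=\bar S_i\cup S^*(x_i)$.
> - Otherwise, *exploit*: let $S_i=\bar S_i$ and $\bar S_{i+1}=\bar S_i$.
>
> In either case, answer $f_{S_i}(x_i)$.

The stored pruning $\bar S_i$ never shrinks and always lies inside $S^*$. We can now prove the main theorem.

**Theorem 3.1.** *Let $p\in(0,1]$ and suppose $p_i\ge p$ for every $i\in[T]$. Then for every input sequence,*

$$
M_T(\mathcal A^*,x_{1:T})\le\frac{|S^*|(1-p)\left(1-(1-p)^T\right)}{p}\le\frac{|S^*|}{p}.
$$

*Proof.* Let

$$
B=\{i: S^*(x_i)\not\subseteq\bar S_i\}\qquad\text{and}\qquad H=\{i:u_i\le p\}.
$$

Whether $i\in B$ is decided by $u_1,\dots,u_{i-1}$, so it is independent of whether $i\in H$. Thus $\mathbb E|B\cap H|=p\,\mathbb E|B|$ and $\mathbb E|B\setminus H|=(1-p)\,\mathbb E|B|$.

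The algorithm explores on every round in $H$. Hence all mistakes lie in $B\setminus H$, and each round in $B\cap H$ adds a new element of $S^*$ to the stored pruning. The latter gives $|B\cap H|\le|S^*|\cdot\mathbf 1[H\ne\emptyset]$. Therefore

$$
M_T(\mathcal A^*,x_{1:T})\le\mathbb E|B\setminus H|=\frac{1-p}{p}\,\mathbb E|B\cap H|\le\frac{1-p}{p}\,|S^*|\,\Pr[H\ne\emptyset],\tag{1}
$$

and $\Pr[H\neq\emptyset]=1-(1-p)^T$. $\square$

When every $p_i$ equals $p$, the mistakes are exactly the rounds in $B\setminus H$, so the first inequality in (1) is an equality. This gives the tightness theorem.

**Theorem 3.2.** *Let $p\in(0,1]$ and $k,T\ge1$, and set $p_i=p$ for all $i$. There is a random input sequence for which*

$$
\mathbb E|S^*|=k\left(1-\left(1-\tfrac1k\right)^T\right)
\qquad\text{and}\qquad
\mathbb E\left[M_T(\mathcal A^*,x_{1:T})\right]=\frac{k(1-p)\left(1-(1-p/k)^T\right)}{p}.
$$

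*Proof.* Join $s$ to $t$ by $k$ parallel edges. On each round, independently, give a uniformly random edge weight 0 and the others weight 1. Then $S^*(x_i)$ is that single edge, so $|B\cap H|=|\bar S_{T+1}|$.

On each round, a given edge is selected with probability $1/k$, and is selected while the algorithm explores with probability $p/k$. It therefore belongs to $S^*$ with probability $1-(1-1/k)^T$, and to $\bar S_{T+1}$ with probability $1-(1-p/k)^T$. Sum over the $k$ edges and apply the equality case of (1), averaged over the inputs. $\square$

To complete the guarantee, we include the bound on the size of the searched sets. This short argument is the same as in Alabi et al.

**Theorem 3.3.** *For every input sequence,*

$$
\mathbb E\left[\frac1T\sum_{i=1}^T|S_i|\right]\le|S^*|+\frac{|\mathcal U|-|S^*|}{T}\sum_{i=1}^Tp_i .
$$

*Proof.* Since $\bar S_i\subseteq S^*$, we have $\mathbb E|S_i|\le p_i|\mathcal U|+(1-p_i)|S^*|$. Average over $i$. $\square$

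Taking $p=1/\sqrt T$ in Theorem 3.1 and using $\sum_{i\le T}i^{-1/2}\le2\sqrt T$ in Theorem 3.3 gives the following.

**Corollary 3.4.** *With $p_i=1/\sqrt i$, Algorithm 1 makes at most $|S^*|\sqrt T$ mistakes in expectation, and the expected average size of its searched sets is at most $|S^*|+2(|\mathcal U|-|S^*|)/\sqrt T$.*

### 3.1 Instantiations of Algorithm 1

The proof of Theorem 3.1 uses $|S^*|$ only to bound how many times the stored pruning grows. Suppose there are $d$ distinct sets among $S^*(x_1),\dots,S^*(x_T)$. Each can enlarge the pruning at most once, so the theorem holds with $\min\{d,|S^*|\}$ in place of $|S^*|$.

**Shortest-path routing.** Here $S^*(x)$ is the edge set of the optimal path. If only $d$ routes are ever optimal, the expected number of mistakes is at most $d/p$, however long those routes are.

**Linear programming.** Alabi et al. consider fixed constraints and varying objectives, each with a unique nondegenerate optimum. Then $S^*(x)$ is the set of constraints tight at the optimum, and $d$ counts the vertices that are ever optimal.

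## 4 Lower bound on the tradeoff between accuracy and runtime

We now turn to arbitrary repeated algorithms. Join $s$ to $t$ by parallel edges $1,\dots,m+1$, and draw $(e,r)$ uniformly from $[m]\times[2T]$. The weights on rounds $1,\dots,T$ are as follows:

- Edge $m+1$ has weight $1/2$ throughout.
- Edge $e$ has weight 0 on rounds $i\ge r$.
- All remaining weights are 1.

An algorithm learns about the input only by *inspecting* an edge, that is, by reading its weight. Let $I$ be its expected number of inspections and $M$ its expected number of mistakes. Both expectations are over $(e,r)$ and the algorithm's coins.

**Theorem 4.1.** *For all $m,T\ge1$, every randomized repeated algorithm satisfies*

$$
(m+2I)(1+4M)\ge mT .
$$

*In particular, $(m+I)(1+M)\ge mT/8$.*

The second inequality is the theorem of Alabi et al., who state it for even $T$.

*Proof.* All outcomes with $r>T$ produce the same input. Call the algorithm's execution on this input the *quiet run*. Since $\Pr[r>T]=1/2$, the quiet run makes at most $2I$ inspections in expectation.

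For $a\in[m]$ and $i\in[T]$, define the *age* $Z(a,i)=i-\ell$, where $\ell$ is the last round up to and including $i$ on which the quiet run inspects $a$. If there is no such round, take $\ell=0$. Let $Z$ be the age of a uniformly random pair $(a,i)$, drawn independently of the algorithm's coins.

*No age is likely.* Fix $j\ge 0$. If $Z(a,i)=j$, then $(a,i-j)$ is either an edge-round pair inspected in the quiet run or one of the $m$ pairs with round 0. The map $(a,i)\mapsto(a,i-j)$ is injective, so on average at most $m+2I$ pairs have age $j$. That is,

$$
\Pr[Z=j]\le\theta:=\frac{m+2I}{mT}.\tag{2}
$$

*Age causes mistakes.* Fix the coins and a round $i$. We claim that the probability, over $(e,r)$, of a mistake on round $i$ is at least

$$
\frac1{2mT}\sum_{a=1}^mZ(a,i).
$$

If the quiet run does not answer $m+1$ on round $i$, then the algorithm errs whenever $r>T$. This has probability $1/2$, which suffices because every age is at most $T$.

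If the quiet run does answer $m+1$, consider the $\sum_aZ(a,i)$ outcomes $(e,r)$ with $i-Z(e,i)<r\le i$. For each of them, the quiet run does not inspect $e$ on rounds $r,\dots,i$. The actual run therefore reads the same weights as the quiet run through round $i$, and it answers $m+1$ although $e$ is shortest. Each outcome has probability $1/(2mT)$, which proves the claim.

Summing over $i$ and averaging over the coins gives

$$
\mathbb E[Z]\le2M.\tag{3}
$$

*Comparison with a copy.* Let $Z'$ be an independent copy of $Z$. Given $Z$, the event $Z'\le Z$ allows $Z+1$ values of $Z'$, and the event $Z'<Z$ allows $Z$ values. By symmetry, then (2), then (3),

$$
1=\Pr[Z'\le Z]+\Pr[Z'<Z]\le\theta\,\mathbb E[2Z+1]\le\theta\,(1+4M).
$$

This is the first inequality. The second follows because $m+2I\le2(m+I)$ and $1+4M\le4(1+M)$. $\square$

The coefficient 4 cannot be reduced. Always answering $m+1$ gives $I=0$ and $M=(T+1)/4$, so the left side of the first inequality equals $m(T+2)$.

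Algorithm 1 meets the tradeoff up to a constant factor. On these inputs $|S^*|\le2$, so with constant exploration probability $p$, Theorems 3.1 and 3.3 give $M\le2/p$ and $I\le p(m+1)T+2T$. Hence $(m+I)(1+M)=O(mT)$ whenever $1/\min\{m,T\}\le p\le1$.

## 5 Conclusion

Two counting arguments recover all four theorems of Alabi et al. The analysis of the algorithm counts the rounds on which the stored pruning is insufficient, which a coin divides into mistakes and updates. The lower bound counts the edge-round pairs of a given age, each of which points back to a different inspection or starting point.
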